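# Brownian excursions and the efficiency of the local time method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In targeting and selection, $N$ simulations are divided among $M$ alternatives in order to find the one whose mean is closest to a target. We ask how much of its budget the local time method (LTM) wastes, relative to a Bayes-optimal policy. We assume independent normal priors and normal output with uniformly bounded parameters, and let $N/M^2\to\infty$, with $M$ fixed or growing. When $M\to\infty$, the ranked budget shares of the LTM converge in law to the excursion lengths of a Brownian motion on $[0,1]$. If the noise variance is common and every prior mean lies within one prior standard deviation of the target, this limit is the worst case for the method. Whatever the value of $M$, the LTM then asymptotically needs at most twice the optimal budget under squared loss, and at most $\kappa\approx1.456$ times the optimal budget under the probability of correct selection. Both constants are sharp. With unequal noise variances, the sharp constant for squared loss is 4. If instead $N\to\infty$ and $N/M^2\to0$, the ratio of the LTM's regret to the optimal regret diverges.

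## 1 Introduction

A simulation model is often calibrated by trying many parameter settings and keeping the one whose mean output best reproduces a historical figure. Ryzhov (2018) formalized this task as targeting and selection (T&S), and proposed the local time method (LTM) for it. The LTM views the posterior mean of each alternative as a time-changed Brownian motion, and simulates the alternative with the greatest expected local time at the target. It has no tunable parameters and does not use the value of the budget.

T&S was posed with two Bayesian objectives: the expected squared distance from the target, and the probability of correct selection. The existing theory does not say how well the LTM does on either. Ryzhov (2018) proves consistency, a property shared by equal allocation, and shows that for a fixed problem the sampling ratios converge to those of Chen et al. (2008). These ratios give every alternative a positive share of the budget, however poor it is. One might therefore expect the waste to grow with the number $M$ of alternatives.

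We show that it does not, provided that the budget $N$ is large compared with $M^2$ and the prior and noise parameters stay in a bounded range. The reason is a second connection with Brownian motion, separate from the one used to define the method. As $M$ grows, the LTM divides its budget in the same way that the zeros of a Brownian path divide the unit interval. A few alternatives receive most of the simulations, and all the others together cost only a constant factor.

This factor can be found exactly. With a common noise variance $\lambda^2$, and with $M\to\infty$ and $N/M^2\to\infty$, the expected squared distance of the selected alternative exceeds that of the best one by

$$
\frac{2\lambda^2+o(1)}{N}\ \text{ under an optimal policy},\qquad \frac{4\lambda^2+o(1)}{N}\ \text{ under the LTM}.
$$

Neither constant depends on the prior. If each prior mean is within one standard deviation of the target, no finite $M$ gives a larger limiting ratio.

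Several earlier ideas enter our analysis. Komiyama et al. (2021) show that Bayesian simple regret in Bernoulli best-arm identification is governed by near-ties, and determine it within a factor of 4.8 using a two-stage policy. Atsidakou et al. (2022) and Huang et al. (2026) study the Bayesian error probability for normal arms, and the latter also trace it to near-ties. We compute the optimal T&S constants by combining this approach with a two-point construction used by Adusumilli (2022). Comparing all indices with one common level is a device found in Locatelli et al. (2016) and Li et al. (2023). The fixed-confidence version of T&S is treated by Garivier et al. (2017). To our knowledge, the Bayes risk of the LTM, its behaviour for growing $M$, and the sharp comparison with an optimal policy are new.

Our contributions, all for normal models with uniformly bounded parameters, are as follows. 1) We extend the sampling ratios of the LTM to an estimate that is uniform in $M$ when $N/M^2\to\infty$, and derive the excursion law and an arcsine law as $M\to\infty$. 2) For $N/M^2\to\infty$, we find the leading term of both objectives, under the LTM and under optimal policies. 3) For priors centred near the target, we obtain the sharp budget factors $2$ and $\kappa$ under common noise, and $4$ for squared loss under unequal noise. 4) We show that the regret ratio diverges when $N\to\infty$ and $N/M^2\to0$.

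Section 2 sets up the model. Section 3 studies the allocation, and Section 4 studies its efficiency. Section 5 concludes. The derivation of the risk formulas is in the Appendix (Section 6).

## 2 Model and efficiency criteria

Section 2.1 recalls the model of Ryzhov (2018). Section 2.2 introduces a scaling that lets us treat all values of $M$ together.

### 2.1 T&S and the local time method

There are $M\ge2$ alternatives and a target $c$. Each simulation of $x$ returns an independent $\mathcal N(\mu_x,\lambda_x^2)$ observation, with $\lambda_x$ known. The means have independent priors $\mu_x\sim\mathcal N(\theta_x^0,(\sigma_x^0)^2)$, and $\theta^n_x,\sigma^n_x$ denote the posterior parameters after $n$ simulations in total. The LTM simulates an alternative that maximizes

$$
\ell_x^n=2\sigma_x^n f\left(-\frac{|\theta_x^n-c|}{\sigma_x^n}\right),\qquad f(v)=v\Phi(v)+\phi(v),\tag{1}
$$

where $\Phi,\phi$ are the standard normal cdf and pdf, and ties are broken arbitrarily. At time $N$, it selects the minimizer $\hat x$ of $(\theta_x^N-c)^2+(\sigma_x^N)^2$. We write $N_x$ for the number of simulations given to $x$.

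Let $x^*$ minimize $|\mu_x-c|$. The regret and the probability of incorrect selection of a policy $\pi$ are

$$
R^\pi=\mathbb E^\pi\left[(\mu_{\hat x}-c)^2-(\mu_{x^*}-c)^2\right],\qquad I^\pi=P^\pi(\hat x\ne x^*).\tag{2}
$$

Let $R^*$ and $I^*$ be their infima over all policies. These policies may be adaptive and randomized, may depend on $N$ and the prior, and may use any selection rule.

Throughout the paper, we fix $K\ge1$ and assume that

$$
|\theta_x^0-c|\le K,\qquad K^{-1}\le\sigma_x^0\le K,\qquad K^{-1}\le\lambda_x\le K\qquad\text{for all }x.\tag{3}
$$

Limits are taken along arbitrary sequences of problems satisfying (3), so $M$ may be fixed or may grow. The letter $C$ denotes a positive constant that depends only on $K$ and may change from line to line.

We call the priors *centred* if $|\theta_x^0-c|\le\sigma_x^0$ for all $x$. The priors in the synthetic experiment of Ryzhov (2018) are of this kind. We assume this condition only where it is stated.

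### 2.2 Scaling

The best alternative lies at a distance of order $1/M$ from the target. We therefore define

$$
T=\frac N{M^2},\qquad m_x=M(\mu_x-c),\qquad d_x=|m_x|,\qquad d_*=d_{x^*}.
$$

After $k$ simulations of $x$, the posterior of $m_x$ has mean $\hat m_x(k)$ and precision

$$
t_x(k)=(M\sigma_x^0)^{-2}+k(M\lambda_x)^{-2}.\tag{4}
$$

By embedding the noise in standard Brownian motions $B_x$, independent of each other and of $\mu$, we can write

$$
t_x(k)\big(\hat m_x(k)-m_x\big)=t_x(0)\big(\hat m_x(0)-m_x\big)+B_x\big(t_x(k)-t_x(0)\big).\tag{5}
$$

We omit the argument when $k=N_x$. The LTM selects the alternative with the smallest value of $r_x=(\hat m_x^2+1/t_x)^{1/2}$.

Let $g_x$ be the density of $d_x$, and let $G_x(u)=P(d_x>u)$. Uniformly under (3), the density of $|\mu_x-c|$ is bounded, is bounded away from zero on compact sets, and has a Gaussian tail. Hence, for some $\gamma>0$ depending only on $K$,

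$$
g_x(u)\le\frac CMe^{-\gamma u/M},\qquad G_x(u)\le e^{-\gamma u/M},\qquad \inf_{0\le u\le M}g_x(u)\ge\frac1{CM}.\tag{6}
$$

In particular, $P(d_*>u)\le e^{-\gamma u}$.

## 3 How the local time method divides its budget

Section 3.1 shows that the LTM nearly equalizes the quantities $d_x\sqrt{t_x}$. Section 3.2 uses this to control the selection and the sampling proportions. Section 3.3 identifies the limit for large $M$.

### 3.1 A common level for all alternatives

Taking logarithms in (1), we see that the LTM simulates the alternative with the smallest current value of

$$
h_x(k)=\log t_x(k)+\psi\left(|\hat m_x(k)|\sqrt{t_x(k)}\right),\qquad \psi(v)=-2\log\frac{f(-v)}{f(0)}.\tag{7}
$$

We have $f(-v)=\phi(v)\int_0^\infty e^{-vw}\,we^{-w^2/2}dw$, and $we^{-w^2/2}$ is a density with mean less than 2. By Jensen's inequality,

$$
v^2\le\psi(v)\le(v+2)^2,\qquad v\ge0.\tag{8}
$$

Let $H$ be the largest value of $\min_xh_x$ over the $N$ decision epochs. By the sampling rule, every $x$ satisfies

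$$
h_x(k)\ge H\ \text{ for some }k\le N_x,\qquad h_x(N_x-1)\le H\ \text{ if }N_x\ge1.\tag{9}
$$

In Sections 3.1 and 3.2 we assume $T\ge1$ and take $L\ge\max(L_0,\log T)$, where $L_0$ is a sufficiently large constant depending on $K$. Put $w_x=\sqrt{L\log(e+d_x)}$. Let $\mathcal E_L$ be the event on which the following hold:

(a) $d_*\le L$, and $\#\{x:d_x\le\rho\}\le L(1+\rho)$ for all $\rho\ge0$.

(b) $d_x\le Mw_x$ for all $x$.

(c) $\sup_{v\le t}|B_x(v)|\le\sqrt t\left(w_x+\tfrac12\sqrt{\log^+(1/t)}\right)$ for all $x$ and all $0<t\le2K^2T$.

The tolerance $w_x$ grows with the distance from the target. This is what makes the next bound independent of $M$.

**Lemma 3.1.** $P(\mathcal E_L^c)\le Ce^{-L/C}$.

**Proof:** We have $P(d_*>L)\le e^{-\gamma L}$. For an integer $j\ge1$, the count $\#\{x:d_x\le j\}$ is a sum of independent indicators with mean at most $Cj$. It exceeds $Lj$ with probability at most $e^{-Lj+(e-1)Cj}$. Summing over $j$ handles (a).

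If (b) fails for $x$, then $d_x>M$, so $|\mu_x-c|>\sqrt{L\log(e+M)}$. The probability that this happens for some $x$ is at most $2M(e+M)^{-L/C}$, which suffices for large $L$.

For (c), condition on $\mu$. By the reflection principle, the probability of a violation for $x$ with $t\in(2^{j-1},2^j]$ is at most $2e^{-w_x^2/4}\,2^{-\max(-j,0)/16}$. The sum over $j\le1+\log_2(2K^2T)$ is at most $CL(e+d_x)^{-L/4}$. Since $\sum_xg_x\le C$, summing over $x$ and taking expectations gives at most $CL\int_0^\infty(e+u)^{-L/4}du\le CLe^{-L/4}$. □

We record two consequences of $\mathcal E_L$. For $k\le N$ and $t=t_x(k)$, equation (5) together with (b) and (c) gives

$$
\sqrt t\,|\hat m_x(k)-m_x|\le Cw_x+\tfrac12\sqrt{\log^+(1/t)}.\tag{10}
$$

By (a), the interval $[2^j\rho,2^{j+1}\rho)$ contains at most $2^{j+1}L(1+\rho)$ of the distances. Summing over $j\ge0$, we obtain

$$
\sum_{x:\,d_x\ge\rho}\frac{\log(e+d_x)}{d_x^2}\le CL\,\frac{(1+\rho)\log(e+\rho)}{\rho^2},\qquad\rho>0.\tag{11}
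$$

**Proposition 3.1.** *Let $Z=\sqrt{H^+}$. On $\mathcal E_L$, every $x$ satisfies*

$$
\left|d_x\sqrt{t_x}-Z\right|\le Cw_x.\tag{12}
$$

**Proof:** We first show that, for $k\le N$ and $t=t_x(k)$,

$$
\left|\sqrt{h_x(k)^+}-d_x\sqrt t\right|\le Cw_x.\tag{13}
$$

If $t\ge(e+d_x)^{-2}$, then $|\log t|\le2w_x^2$, and (13) follows from (7), (8) and (10). Otherwise $d_x\sqrt t\le1$, and the same three relations give

$$
h_x(k)\le\log t+\left(Cw_x+\tfrac12\sqrt{\log(1/t)}\right)^2\le2C^2w_x^2,
$$

so (13) holds again.

The first part of (9) now yields $Z\le d_x\sqrt{t_x}+Cw_x$. If $N_x\ge1$, the second part yields $d_x\sqrt{t_x(N_x-1)}\le Z+Cw_x$. The last observation increases the left side by at most $Kd_x/M$, which is at most $Kw_x$ by (b). If $N_x=0$, then $d_x\sqrt{t_x}\le Kd_x/M\le Kw_x$ directly. □

### 3.2 Accuracy and sampling proportions

**Proposition 3.2.** *Let $\delta=L^5/\sqrt T$. On $\mathcal E_L$, we have $d_{\hat x}\le d_*+\delta$. If in addition $d_*>\delta$, then $Z\ge d_*\sqrt T/L^2$, and every $y$ with $r_y\le r_{x^*}$ satisfies $d_y\le d_*+\delta$.*

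**Proof:** We use the inequalities

$$
d_y\le r_y+\frac{Cw_y}{\sqrt{t_y}}\ \text{ for all }y,\qquad r_y\le d_y+\frac{Cw_y}{\sqrt{t_y}}\ \text{ if }t_y\ge e^{-L}.\tag{14}
$$

When $t_y<(e+d_y)^{-2}$, the first holds because $d_y<t_y^{-1/2}\le r_y$. In all other cases, (14) follows from (10) and $|\hat m_y|\le r_y\le|\hat m_y|+t_y^{-1/2}$.

The first inequality implies $d_y\le Cw_yr_y$. Since $L$ is large, $r_y\le2L^4$ therefore forces $d_y\le L^6$. In turn, $d_y\le L^6$ forces $w_y\le L^{2/3}$. Also, (4), (11) and (12) give

$$
\sum_xt_x\ge\frac T{K^2},\qquad\sum_{x:\,d_x\ge\rho}t_x\le CL(Z^2+L)\frac{(1+\rho)\log(e+\rho)}{\rho^2}.\tag{15}
$$

Suppose first that $Z<L$, and take $\rho=L^4/\sqrt T\le L^4$. The second sum in (15) is at most $CT(\log L)/L\le T/(2K^2)$. At most $2L^5$ alternatives have $d_x<\rho$, so one of them has $t_x\ge T/(CL^5)$. For this alternative, (14) gives $r_x\le2\rho$. Thus $r_{\hat x}\le2\rho$, and $d_{\hat x}\le CL^{2/3}\rho\le\delta$. In particular, this case cannot occur when $d_*>\delta$.

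Now suppose that $Z\ge L$. Taking $\rho=d_*\le L$ in (15) gives $d_*/Z\le L^2/\sqrt T$. By (12), we have $t_y^{-1/2}\le2d_y/Z$ whenever $d_y\le L^6$. Hence $t_{x^*}\ge1/4$, and (14) gives $r_{x^*}\le d_*(1+CL^{2/3}/Z)\le2L$. If $r_y\le r_{x^*}$, then $d_y\le L^6$, and so

$$
d_y\le d_*\left(1+\frac{CL^{2/3}}Z\right)+\frac{CL^{2/3}}Z\,d_y.
$$

Since $L^{2/3}/Z\le L^{-1/3}$ is small, we conclude that $d_y-d_*\le CL^{2/3}d_*/Z\le\delta$. This applies in particular to $y=\hat x$. □

For a fixed problem, Ryzhov (2018) shows that $N_x/N$ converges to

$$
p_x=\frac{\lambda_x^2/d_x^2}{\sum_z\lambda_z^2/d_z^2}.\tag{16}
$$

The next result gives a rate that is uniform in $M$.

**Proposition 3.3.** *Let $L=\log^2T$, with $T$ sufficiently large. On the event $\mathcal E_L\cap\{d_*\ge T^{-1/4}\}$, which has probability at least $1-CT^{-1/4}$,*

$$
\sum_x\left|\frac{N_x}N-p_x\right|\le T^{-1/5}.
$$

**Proof:** The probability bound follows from (6) and Lemma 3.1. Proposition 3.2 gives $Z\ge T^{1/4}/L^2$. By (12), we have $|t_x-Z^2/d_x^2|\le CZw_x^2/d_x^2$ and $Z^2/d_*^2\le4t_{x^*}\le CT$. Using (11) with $\rho=d_*$,

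$$
\sum_x\frac{\lambda_x^2}T\left|t_x-\frac{Z^2}{d_x^2}\right|\le\frac{CZL^4}{Td_*^2}\le\frac{CL^4}Z\le CL^6T^{-1/4}.
$$

By (4), $\sum_x|\lambda_x^2t_x/T-N_x/N|\le C/T$. Thus $(N_x/N)$ is within $CL^6T^{-1/4}$ of a multiple of $p$ in $\ell^1$. Both vectors sum to one, so it is within twice that distance of $p$ itself. □

### 3.3 Connection to Brownian excursions

Let $W$ be a standard Brownian motion, and let $V_1>V_2>\cdots$ be the lengths of the component intervals of $\{t\in[0,1]:W_t\ne0\}$, including the final incomplete excursion. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. Pitman & Yor (1992, 1997) show that

$$
(V_j)_{j\ge1}\ \overset d=\ \left(\frac{\Gamma_j^{-2}}{\sum_i\Gamma_i^{-2}}\right)_{j\ge1}.\tag{17}
$$

**Theorem 3.1.** *Suppose that $M\to\infty$ and $N/M^2\to\infty$. Under the LTM, the shares $N_x/N$, ranked in decreasing order and padded with zeros, converge in distribution in $\ell^1$ to $(V_j)$. Moreover, the share spent above the target has a limiting arcsine law:*

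$$
P\left(\frac1N\sum_{x:\,\mu_x>c}N_x\le v\right)\to\frac2\pi\arcsin\sqrt v,\qquad0\le v\le1.
$$

**Proof:** By Proposition 3.3, we may replace $N_x/N$ by $p_x$. Let $\Lambda=\sum_x\lambda_xg_x(0)\in[1/C,C]$ and $Y_x=\Lambda m_x/\lambda_x$, so that $p_x$ is proportional to $Y_x^{-2}$.

The $Y_x$ are independent, with densities bounded by $C/M$. The sum of their densities converges to $1/2$, uniformly on bounded sets. Hence the points $Y_x$ converge to a Poisson process on $\mathbb R$ with intensity $1/2$, whose absolute values form a unit-rate process. Furthermore, $\mathbb E\sum_xY_x^{-2}1_{\{|Y_x|>\rho\}}\le C/\rho$. Truncating at $\rho$ and then letting $\rho\to\infty$ shows that the ranked values $Y_x^{-2}$ converge in distribution in $\ell^1$ to $(\Gamma_j^{-2})$. The first claim follows from (17).

The same truncation shows that the sums of $Y_x^{-2}$ over positive and over negative $Y_x$ converge jointly to two independent variables. Each has Laplace exponent $\frac12\int_0^\infty(1-e^{-\beta/v^2})dv$, a multiple of $\sqrt\beta$. They are therefore distributed as a common multiple of $\xi_1^{-2}$ and $\xi_2^{-2}$, where $\xi_1,\xi_2$ are independent standard normals. The limiting share is $\xi_2^2/(\xi_1^2+\xi_2^2)$, which has the arcsine law. □

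The limit does not depend on the priors or the noise variances. With common noise, the best alternative has the largest $p_x$. Its share therefore converges in law to the length $V_1$ of the longest excursion, whose mean is about $0.63$.

## 4 Efficiency of the local time method

Section 4.1 gives the leading terms of the criteria in (2). Section 4.2 compares the LTM with an optimal policy under common noise. Section 4.3 treats unequal noise and smaller budgets.

### 4.1 Asymptotic risk

Errors occur mainly when two alternatives $x,y$ are nearly tied for first place, at some distance $u$. We describe these configurations by a measure $Q$. For a function $X$ of $(x,y,u,(d_z)_{z\ne x,y})$, let

$$
Q[X]=\sum_{x<y}\int_0^\infty g_x(u)g_y(u)\,\mathbb E\left[X;\ d_z>u\text{ for all }z\ne x,y\right]du.\tag{18}
$$

This measure depends on neither $N$ nor the noise variances. Define

$$
S=\sum_{z\ne x,y}\frac{u^2}{d_z^2},\qquad s_*=\lambda_x+\lambda_y,\qquad s_{LT}^2=2\Big(\lambda_x^2+\lambda_y^2+\sum_{z\ne x,y}\lambda_z^2\frac{u^2}{d_z^2}\Big).\tag{19}
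$$

At a tie, $s_{LT}^2$ equals $\lambda_x^2/p_x+\lambda_y^2/p_y$ for the allocation (16). The minimum of this expression over all allocations is $s_*^2$.

**Lemma 4.1.** *We have $Q[1]\ge1/C$, $Q[u]\ge1/C$, and $Q[(1+u)^2(1+S)^2]\le C$.*

**Proof:** For $u$ below a small constant, (6) gives $\sum_{x<y}g_x(u)g_y(u)\ge1/C$ and $\prod_zG_z(u)\ge1-Cu\ge1/2$. This proves the lower bounds. For $j=2,4$, (6) also gives $\mathbb E[(u/d_z)^j;d_z>u]\le CM^{-1}ue^{-\gamma u/M}$. Expanding the square, we find that the integrand of (18) with $X=(1+S)^2$ is at most $CM^{-2}(1+u)^2e^{-\gamma u}$. The upper bound follows. □

**Theorem 4.1.** *As $T=N/M^2\to\infty$,*

$$
\begin{aligned}
NR^{LTM}&=Q[us_{LT}^2]+o(1),&\qquad\sqrt T\,I^{LTM}&=\sqrt{2/\pi}\;Q[s_{LT}]+o(1),\\
NR^*&=Q[us_*^2]+o(1),&\sqrt T\,I^*&=\sqrt{2/\pi}\;Q[s_*]+o(1).
\end{aligned}\tag{20}
$$

The proof is given in Section 6. By Lemma 4.1, all four leading terms lie in $[1/C,C]$, so we may take their ratios.

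### 4.2 The factor of two

Our main result involves the constant

$$
\kappa=\left(\mathbb E\sqrt{\frac{1+V_1}{2V_1}}\right)^2.\tag{21}
$$

**Theorem 4.2.** *Suppose that $\lambda_x=\lambda$ for all $x$, with $\lambda$ fixed, and that $N/M^2\to\infty$.*

*(i) If the priors are centred, then, whether $M$ is fixed or growing,*

$$
\limsup\frac{R^{LTM}}{R^*}\le2,\qquad\limsup\frac{I^{LTM}}{I^*}\le\sqrt\kappa.
$$

*(ii) If $M\to\infty$, then, whether or not the priors are centred,*

$$
NR^*\to2\lambda^2,\qquad NR^{LTM}\to4\lambda^2,\qquad\frac{I^{LTM}}{I^*}\to\sqrt\kappa.
$$

By (20), regret scales as $N^{-1}$ and the error probability as $N^{-1/2}$. Part (i) is therefore a statement about budgets. For any $\eta>0$, and all $N/M^2$ above a threshold depending only on $K$ and $\eta$, the LTM with $(2+\eta)N$ simulations has lower regret than every policy with $N$ simulations. For the probability of correct selection, $(\kappa+\eta)N$ simulations suffice. Part (ii) shows that neither factor can be reduced.

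The proof compares the law of $S$ with its Brownian limit. For $j=1,2$, let $\mathbb E_j[X]=Q[u^{j-1}X]/Q[u^{j-1}]$. Define

$$
A(\beta)=1+\int_1^\infty\left(1-e^{-\beta/v^2}\right)dv,\qquad S_\infty=\frac1{V_1}-1.
$$

By (17), $S_\infty$ is distributed as $\sum_{i\ge2}(\Gamma_1/\Gamma_i)^2$. Conditioning on $\Gamma_1$ gives

$$
\mathbb Ee^{-\beta S_\infty}=\mathbb Ee^{-(A(\beta)-1)\Gamma_1}=\frac1{A(\beta)},\qquad\mathbb ES_\infty=A'(0)=1.
$$

**Lemma 4.2.** *Let $j\in\{1,2\}$ and $\beta\ge0$. If the priors are centred, then $\mathbb E_je^{-\beta S}\ge A(\beta)^{-j}$. If $M\to\infty$, then, with or without centring, $\mathbb E_je^{-\beta S}\to A(\beta)^{-j}$ and $Q[u]\to1/2$.*

**Proof:** Write $A=A(\beta)$. In $Q[u^{j-1}e^{-\beta S}]$, each $z\ne x,y$ contributes the factor

$$
G_z(u)-\int_u^\infty\left(1-e^{-\beta u^2/v^2}\right)g_z(v)\,dv.\tag{22}
$$

The absolute value of an $\mathcal N(\theta,\sigma^2)$ variable has density proportional to $e^{-v^2/2\sigma^2}\cosh(\theta v/\sigma^2)$. This is nonincreasing when $|\theta|\le\sigma$, because $\tanh v\le v$ for $v\ge0$. Thus centred priors have nonincreasing $g_z$.

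The weight multiplying $g_z$ in (22) lies in $[0,1]$ and has integral $(A-1)u$. Among all such weights, the indicator of $[u,Au]$ gives the largest integral against a nonincreasing function. Hence (22) is at least $G_z(Au)$. Using also $g_x(u)\ge g_x(Au)$, we obtain

$$
Q[u^{j-1}e^{-\beta S}]\ge\sum_{x<y}\int_0^\infty u^{j-1}g_x(Au)g_y(Au)\prod_{z\ne x,y}G_z(Au)\,du=A^{-j}Q[u^{j-1}].
$$

Now let $M\to\infty$. It suffices to consider subsequences along which $\sum_xg_x(0)\to\nu\in(0,\infty)$. The functions $Mg_z$ are uniformly bounded, and $M(g_z(v)-g_z(0))\to0$ for each $v$, uniformly in $z$. So (22) equals $1-Aug_z(0)+o(1/M)$, uniformly in $z$, and the product of these factors tends to $e^{-\nu Au}$. Dominated convergence, justified by (6), gives

$$
Q[u^{j-1}e^{-\beta S}]\to\frac{\nu^2}2\int_0^\infty u^{j-1}e^{-\nu Au}du=\frac{\nu^{2-j}}{2A^j}.
$$

Taking $\beta=0$ gives the normalizing constants. □

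**Proof of Theorem 4.2:** With common noise, $s_*^2=4\lambda^2$ and $s_{LT}^2=4\lambda^2(1+S/2)$. By Theorem 4.1,

$$
\frac{R^{LTM}}{R^*}=1+\tfrac12\mathbb E_2S+o(1),\qquad\frac{I^{LTM}}{I^*}=\mathbb E_1\sqrt{1+S/2}+o(1).
$$

For centred priors, Lemma 4.2 gives $\mathbb E_2S=\lim_{\beta\downarrow0}\beta^{-1}(1-\mathbb E_2e^{-\beta S})\le2A'(0)=2$. Next, we have the identity

$$
\sqrt{1+S/2}=\frac1{\sqrt{8\pi}}\int_0^\infty\left(1-e^{-2\beta}e^{-\beta S}\right)\beta^{-3/2}d\beta.
$$

Together with Lemma 4.2, it gives $\mathbb E_1\sqrt{1+S/2}\le\mathbb E\sqrt{1+S_\infty/2}=\sqrt\kappa$. This proves (i).

If $M\to\infty$, the law of $S$ under $\mathbb E_j$ converges to that of a sum of $j$ independent copies of $S_\infty$. Its second moments are bounded by Lemma 4.1. Hence $\mathbb E_2S\to2$ and $\mathbb E_1\sqrt{1+S/2}\to\sqrt\kappa$. Finally, $NR^*=4\lambda^2Q[u]+o(1)\to2\lambda^2$. □

Replacing $e^{-\beta S}$ by $1/A(\beta)$ in the last integral and evaluating it numerically gives $\kappa\approx1.456$. At the other extreme, $M=2$ gives $S=0$, so the LTM is then asymptotically optimal under common noise.

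Equal allocation behaves quite differently. For fixed $M$, the lower bound in Section 6.3 applies to it with $2N/M$ informative observations in place of $N$. It therefore needs at least $M/2$ times the optimal budget.

Some condition on the priors is needed in part (i). Take identical priors, fix $M$, and let $c\to\infty$. Under $\mathbb E_2$, the distance $u$ diverges while each $d_z-u$ stays bounded in probability. Then $\mathbb E_2S\to M-2$, and the limiting regret ratio tends to $M/2$.

### 4.3 Unequal noise and smaller budgets

At a tie, the LTM samples $x$ and $y$ in proportion to their variances, whereas the best split is in proportion to their standard deviations. In the worst case, this doubles the constant.

**Proposition 4.1.** *If the priors are centred and $N/M^2\to\infty$, then $\limsup R^{LTM}/R^*\le4$. No smaller constant is valid for all $K$.*

**Proof:** Let $F_z=\prod_{w\ne z}G_w$, and define

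$$
a_z=Q[u;\,z\in\{x,y\}]=\int_0^\infty ug_z\,(-F_z')\,du,\qquad b_z=Q[u^3/d_z^2;\,z\notin\{x,y\}].
$$

Then $Q[us_{LT}^2]=2\sum_z\lambda_z^2(a_z+b_z)$ and $Q[us_*^2]\ge\sum_z\lambda_z^2a_z$. Because the densities are nonincreasing,

$$
\int_u^\infty\frac{u^2}{v^2}g_z(v)\,dv\le ug_z(u),\qquad\sum_{x<y;\ x,y\ne z}g_xg_y\prod_{w\ne x,y,z}G_w\le\tfrac12F_z''.
$$

Integrating by parts and using $g_z'\le0$, we find

$$
b_z\le\tfrac12\int_0^\infty u^2g_zF_z''\,du=\tfrac12\int_0^\infty(u^2g_z)'(-F_z')\,du\le a_z.
$$

The bound now follows from Theorem 4.1.

For sharpness, take identical centred priors and let $M\to\infty$. Give a fraction $1/K$ of the alternatives $\lambda_x=K$, and the rest $\lambda_x=1$. The limiting averages of $\lambda_x$ and $\lambda_x^2$ satisfy $\bar\lambda\le2$ and $\overline{\lambda^2}\ge K$. We have already shown that $Q[u]\to1/2$ and $Q[uS]\to1$. By symmetry, the regret ratio tends to $4\overline{\lambda^2}/(\overline{\lambda^2}+\bar\lambda^2)\ge4K/(K+4)$. □

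Our last result shows that $M^2$ is the correct scale for the budget condition. Below it, many alternatives are indistinguishable from the target, and the LTM spreads its effort over all of them.

**Proposition 4.2.** *If $N\to\infty$ and $N/M^2\to0$, then $R^{LTM}/R^*\to\infty$.*

**Proof:** Fix a large $T_0$, and run the LTM on only $M'=\lfloor\sqrt{N/T_0}\rfloor$ of the alternatives. By Theorem 4.1 and (6), this policy has $\mathbb E(\mu_{\hat x}-c)^2\le C/N+C/M'^2$. Hence $NR^*$ is bounded.

For the LTM on all $M$ alternatives,

$$
NR^{LTM}=T\,\mathbb E\left[r_{\hat x}^2-d_*^2\right]\ge\mathbb E\left[T/\max_xt_x\right]-CT.
$$

It thus suffices to show that $\max_xt_x/T\to0$ in probability. By (4), $t_x(k)/T=k/(N\lambda_x^2)+O(1/N)$.

Call $y$ *slow* if $d_y\le T^{-1/2}$ and

$$
\sup_{v\le t}|B_y(v)|\le\sqrt t\left(C_1+\tfrac12\sqrt{\log(T/t)}\right)\quad\text{for all }0<t\le T.
$$

By Brownian scaling and the dyadic estimate in Lemma 3.1, an absolute constant $C_1$ gives the second condition probability at least $1/2$. Since $T^{-1/2}\le M$, (6) shows that the expected number of slow alternatives is at least $T^{-1/2}/C$. By independence, their number tends to infinity in probability.

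For a slow $y$ and $t=t_y(k)\le T$, (5) gives $|\hat m_y(k)|\sqrt t\le C+\frac12\sqrt{\log(T/t)}$. By (8),

$$
h_y(k)\le\log T+C-\tfrac12\log(T/t).
$$

Now fix $\eta\in(0,1)$, take $N$ large, and suppose that some $t_x\ge2\eta T$. The second part of (9) gives $H\ge\log(\eta T)$. The first part then forces $t_y\ge\eta^2T/C$, and hence $N_y/N\ge\eta^2/C$, for every slow $y$. So there are at most $C/\eta^2$ slow alternatives, an event whose probability tends to zero. □

## 5 Conclusion

We have measured the local time method against the two Bayesian objectives for which T&S was posed. For normal models with bounded parameters and $N/M^2\to\infty$, its allocation among many alternatives follows the law of Brownian excursion lengths. With common noise and centred priors, the same law determines the worst case over all $M$: a budget factor of 2 for squared loss, and about 1.456 for correct selection.

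These are first-order asymptotic statements. Our proofs do not give a practical estimate of how large $N/M^2$ must be, and we have not determined the efficiency of the LTM when $N/M^2$ tends to a finite positive limit.

## References

Adusumilli, K. (2022), 'Neyman allocation is minimax optimal for best arm identification with two arms', arXiv:2204.05527.

Atsidakou, A., Katariya, S., Sanghavi, S. & Kveton, B. (2022), 'Bayesian fixed-budget best-arm identification', arXiv:2211.08572.

Chen, C.-H., He, D., Fu, M. & Lee, L. H. (2008), 'Efficient simulation budget allocation for selecting an optimal subset', *INFORMS Journal on Computing* 20(4), 579–595.

Garivier, A., Ménard, P. & Rossi, L. (2017), 'Thresholding bandit for dose-ranging: the impact of monotonicity', arXiv:1711.04454.

Huang, Y., Hou, Y. & Tan, V. Y. F. (2026), 'Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition', arXiv:2606.29203.

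Komiyama, J., Ariu, K., Kato, M. & Qin, C. (2021), 'Rate-optimal Bayesian simple regret in best arm identification', arXiv:2111.09885.

Li, Z., Fan, W. & Hong, L. J. (2023), 'The (surprising) sample optimality of greedy procedures for large-scale ranking and selection', arXiv:2303.02951.

Locatelli, A., Gutzeit, M. & Carpentier, A. (2016), 'An optimal algorithm for the thresholding bandit problem', arXiv:1605.08671.

Pitman, J. & Yor, M. (1992), 'Arcsine laws and interval partitions derived from a stable subordinator', *Proceedings of the London Mathematical Society* 65(2), 326–356.

Pitman, J. & Yor, M. (1997), 'The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator', *Annals of Probability* 25(2), 855–900.

Ryzhov, I. O. (2018), 'The local time method for targeting and selection', *Operations Research* 66(5), 1406–1422.

## 6 Appendix: derivation of the asymptotic risk

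Here we prove Theorem 4.1. Throughout, $T$ is large, $L=\log^2T$ and $\varepsilon=T^{-0.49}$. By Lemma 3.1, $P(\mathcal E_L^c)$ decays faster than any power of $T$. All error terms are uniform under (3).

### 6.1 Reduction to near-ties

For $x<y$, put $\alpha=\lambda_x/(\lambda_x+\lambda_y)$, and define coordinates $(u,\Delta)$ by

$$
d_x=u-\alpha\Delta,\qquad d_y=u+(1-\alpha)\Delta.
$$

The Jacobian is 1. Let $\mathcal A_{xy}$ be the event that $|\Delta|\le\varepsilon$ and

$$
2T^{-1/4}\le u\le2L,\qquad S\le L^3,\qquad d_z>u+2\varepsilon\ \text{ for all }z\ne x,y.\tag{23}
$$

On this event, $x$ and $y$ are the two closest alternatives, and $d_*\ge T^{-1/4}$. The events $\mathcal A_{xy}$ are thus disjoint. Let $\mathcal A$ be their union.

Write $d_{(2)},d_{(3)}$ for the second and third smallest distances, with $d_{(3)}=\infty$ if $M=2$. Since $g_x\le C/M$, union bounds over pairs and triples give

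$$
P(d_*\le\rho,\ d_{(2)}\le d_*+\varepsilon)\le C\rho\varepsilon,\qquad P(d_*\le\rho,\ d_{(3)}\le d_*+3\varepsilon)\le C\rho\varepsilon^2.\tag{24}
$$

In particular, $P(\mathcal A)\le CL\varepsilon$. For a given policy, let $q=P(\hat x\ne x^*\mid\mu)$, and define

$$
\tilde R(q)=T\,\mathbb E\left[(d_{(2)}^2-d_*^2)\,q;\mathcal A\right],\qquad\tilde I(q)=\sqrt T\,\mathbb E[q;\mathcal A].
$$

Every policy satisfies $NR\ge\tilde R(q)$ and $\sqrt T\,I\ge\tilde I(q)$.

Call a function $\eta(\mu)\ge0$ *negligible* if $\mathbb E[\eta;\mathcal A]=O(T^{-0.53})$. Both the constant $T^{-1/20}$ and $P(\mathcal E_L^c\mid\mu)$ are negligible. Since $d_{(2)}^2-d_*^2\le CL\varepsilon$ on $\mathcal A$, a negligible change in $q$ changes $\tilde R$ and $\tilde I$ by $o(1)$.

**Lemma 6.1.** *If a policy satisfies*

$$
\mathbb E\left[1+d_{\hat x}^2;\ d_{\hat x}>d_*+\varepsilon\right]=o(1/T),\tag{25}
$$

*then $NR=\tilde R(q)+o(1)$ and $\sqrt T\,I=\tilde I(q)+o(1)$.*

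**Proof:** By (25), we need only consider errors with $d_{\hat x}\le d_*+\varepsilon$. On $\mathcal A$, such an error selects the second closest alternative, and is counted in $\tilde R$ and $\tilde I$.

Outside $\mathcal A$, such an error requires $d_{(2)}\le d_*+\varepsilon$, and has scaled loss $d_{\hat x}^2-d_*^2\le\varepsilon(2d_*+\varepsilon)$. The event that (a) fails can be discarded by the Cauchy–Schwarz inequality, since $\mathbb Ed_*^2\le C$. If (a) holds, the two closest alternatives have $u\le2L$, and $S\le L^3$ by (11). Failure of (23) then requires $d_*<2T^{-1/4}$ or $d_{(3)}\le d_*+3\varepsilon$. By (24), these errors have total probability $O(T^{-0.74})=o(T^{-1/2})$. Their expected scaled loss is $O(L\varepsilon T^{-0.74})=o(1/T)$. □

On $\mathcal A_{xy}$, let $\bar q$ be the average of $q$ at $\Delta$ and at $-\Delta$. Here $u$, the signs of $m_x,m_y$, and all other means are held fixed.

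**Lemma 6.2.** *Replacing $q$ by $\bar q$ changes $\tilde R$ and $\tilde I$ by factors $1+o(1)$. Furthermore, let $s>0$ be a function of $(x,y,u,(d_z)_{z\ne x,y})$ with $s^2\le C(1+S)$, and put $\Phi_s=\Phi(-|\Delta|\sqrt T/s)$. Then*

$$
\tilde R(\Phi_s)=Q[us^2]+o(1),\qquad\tilde I(\Phi_s)=\sqrt{2/\pi}\;Q[s]+o(1).
$$

**Proof:** On $[-3L,3L]$, the log-density of $m_x$ has derivative $O(L)$. Hence, on $\mathcal A_{xy}$, the joint density of $(m_x,m_y)$ is $1+O(L\varepsilon)$ times its value at $\Delta=0$. Likewise, $d_{(2)}^2-d_*^2=2u|\Delta|(1+O(\varepsilon T^{1/4}))$. After these two replacements the weights are even in $\Delta$, which proves the first claim.

Summing the density at $\Delta=0$ over the four choices of signs gives $g_x(u)g_y(u)$. We also have

$$
T\int_{\mathbb R}2u|\Delta|\,\Phi_s\,d\Delta=us^2,\qquad\sqrt T\int_{\mathbb R}\Phi_s\,d\Delta=\sqrt{2/\pi}\;s.
$$

Under (23), $\varepsilon\sqrt T/s\to\infty$ uniformly, so restricting these integrals to $|\Delta|\le\varepsilon$ changes them by factors $1+o(1)$. We obtain the stated formulas with $Q$ restricted to (23).

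By (6), Lemma 4.1 and Markov's inequality, the set where (23) fails has $Q$-measure $O(T^{-1/4}+L^{-1}+\varepsilon)$. The restriction can therefore be removed, by the Cauchy–Schwarz inequality and Lemma 4.1. □

### 6.2 The risk of the LTM

On $\mathcal E_L$, Proposition 3.2 gives $d_{\hat x}\le d_*+\varepsilon$. Applying the same proposition with any $L'\ge L$ gives $P(d_{\hat x}>2L'^5)\le Ce^{-L'/C}$, whence $\mathbb Ed_{\hat x}^4\le CL^{20}$. The Cauchy–Schwarz inequality now proves (25). By Lemmas 6.1 and 6.2, it remains to show that $|q-\Phi_{s_{LT}}|$ is negligible.

Fix $\mu\in\mathcal A_{xy}$, and let $\tau=2T/s_{LT}^2\ge T/(CL^3)$. For $i\in\{x,y\}$, (16) gives

$$
p_i=\frac{2\lambda_i^2}{s_{LT}^2}\left(1+O(T^{-0.24})\right).
$$

On $\mathcal E_L$, Proposition 3.3 and (4) then show that both $t_i$ and $t_i-t_i(0)$ lie within $\tau T^{-1/6}$ of $\tau$.

Given $\mu$, the time $\tau$ is deterministic, so the variables $\xi_i=B_i(\tau)/\sqrt\tau$ are independent standard normals. Outside an event of conditional probability at most $12e^{-L^2/2}$, both values of $i$ satisfy

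$$
|\xi_i|\le L,\qquad\sup_{|v-\tau|\le\tau T^{-1/6}}|B_i(v)-B_i(\tau)|\le L\sqrt\tau\,T^{-1/12}.
$$

Suppose that these bounds and $\mathcal E_L$ hold. The prior term in (5) is $O(L)$, so

$$
\sqrt\tau\,(\hat m_i-m_i)=\xi_i+O(LT^{-1/12}).
$$

Since $d_i\ge T^{-1/4}$, the estimate $\hat m_i$ has the same sign as $m_i$, and

$$
0\le r_i-|\hat m_i|\le\frac1{2t_i|\hat m_i|}=O(T^{1/4}/\tau).
$$

Consequently,

$$
\sqrt\tau\,(r_y-r_x)=\sqrt\tau\,\Delta+\operatorname{sgn}(m_y)\xi_y-\operatorname{sgn}(m_x)\xi_x+O(LT^{-1/12}).
$$

By Proposition 3.2, $\hat x\in\{x,y\}$, so the selection is decided by the sign of $r_y-r_x$. The correct selection is given by the sign of $\Delta$. Because the normal density is bounded,

$$
\left|q-\Phi\left(-|\Delta|\sqrt{\tau/2}\right)\right|\le CLT^{-1/12}+12e^{-L^2/2}+P(\mathcal E_L^c\mid\mu).
$$

The right side is negligible, and $\sqrt{\tau/2}=\sqrt T/s_{LT}$. This proves the first line of (20).

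### 6.3 The optimal risk

*Lower bound.* Consider any policy, and the two configurations $\pm\Delta$ in the definition of $\bar q$. They differ only at $x$ and $y$, and have different best alternatives. We have $\alpha/\lambda_x=(1-\alpha)/\lambda_y=1/s_*$. Hence an affine map that does not depend on $\Delta$ turns an observation of either $x$ or $y$ into an $\mathcal N(\pm\Delta/(Ms_*),1)$ variable.

The entire run of the policy can therefore be generated from $N$ independent variables of this kind, together with randomness whose law is the same in both configurations. By the Neyman–Pearson lemma,

$$
\bar q\ge\Phi\left(-\frac{|\Delta|\sqrt N}{Ms_*}\right)=\Phi_{s_*}.
$$

Lemma 6.2, whose error terms do not depend on the policy, gives the lower bounds in the second line of (20).

*Upper bound.* Run the LTM for $N'=\lceil N/\log T\rceil$ steps, and keep the two alternatives $i,j$ with the smallest values of $r$. Divide the remaining budget between them in the ratio $\lambda_i:\lambda_j$, rounding down. Select the one whose second-stage sample mean is closer to $c$.

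Lemma 3.1 and Proposition 3.2 apply to the first stage, with $T'=N'/M^2$ and the same $L$. Write $\mathcal E_L'$ for the corresponding event, and note that $L^5/\sqrt{T'}\le\varepsilon/2$.

Given $\mu$ and the first stage, the scaled errors $\chi_i,\chi_j$ of the second-stage sample means are independent normals with mean zero. Their variances sum to $(1+o(1))(\lambda_i+\lambda_j)^2/T$. Thus $|\chi_i|+|\chi_j|\le\varepsilon/2$, except with conditional probability at most $4e^{-T^{0.02}/C}$. Since

$$
d_{\hat x}\le\min(d_i,d_j)+|\chi_i|+|\chi_j|,
$$

condition (25) follows as in Section 6.2.

On $\mathcal A_{xy}\cap\mathcal E_L'$, Proposition 3.2 shows that every $z$ with $r_z\le r_{x^*}$ belongs to $\{x,y\}$. Hence $x^*$ is kept. If also $|\chi_i|+|\chi_j|\le\varepsilon/2$, then each second-stage sample mean is on the same side of the target as its true mean. An error now requires that $\{i,j\}=\{x,y\}$ and that $\pm\chi_x\pm\chi_y\ge|\Delta|$, with signs determined by $\mu$.

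It follows that $q$ is at most $\Phi_s$ plus a negligible term, where $s=(1+o(1))s_*$. Lemmas 6.1 and 6.2 give the matching upper bounds, which completes the proof of Theorem 4.1. □
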